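# CONSISTENCY OF DISTANCE COVARIANCE WITHOUT NEGATIVE TYPE

Claude

*Autonomous unpublished manuscript*

Let $\theta$ be a probability measure with finite first moments on a product of two separable metric spaces, each with at least two points, and let $\theta_n$ be its empirical measures. Call $\theta$ *detected* if $n|\operatorname{dcov}(\theta_n)|\to\infty$ in probability; this makes the two-sided permutation test of independence consistent. We show that every dependent $\theta$ of full support is detected iff, in each space, mean distances known up to an additive constant determine a probability measure. Negative type is neither necessary nor sufficient for this. The condition fails for spheres, holds for all other compact symmetric spaces of rank one, and holds for every separable metric after an arbitrarily small bi-Lipschitz change. In contrast, if the two spaces are equal or both contain an arc, then every dependent $\theta$, whatever its support, is detected iff both spaces have strong negative type.

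*MSC 2020 subject classifications:* Primary 62H20, 62G20; secondary 51K99, 43A90

*Keywords and phrases:* Distance covariance, independence, consistency, negative type, projective spaces

Lyons (2013, 2018) proved that, given finite first moments, $n\operatorname{dcov}(\theta_n)$ converges in law under independence in all separable metric spaces. Janson (2021, Section 4.1) proved that $\operatorname{dcov}(\theta_n)\to\operatorname{dcov}(\theta)$ a.s. under the same moment assumption. This leaves the dependent $\theta$ with $\operatorname{dcov}(\theta)=0$. Lyons showed that there are none when both spaces have strong negative type, and that otherwise there are some; see also Jakobsen (2017). For other spaces, later authors have designed different statistics, for example Wang et al. (2021) and Tan, Li and Xue (2026).

We keep the original statistic and study the remaining case. The point is that the fluctuations of $\operatorname{dcov}(\theta_n)$ can reveal dependence even when its limit does not. The results are stated in (i), and borrowed arguments are credited where they are used.

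**(i)** Throughout, $\mathscr X$ and $\mathscr Y$ are separable metric spaces with at least two points, and $\mathscr X\times\mathscr Y$ has the sum metric. All measures are Borel and have finite first moments. The probability measure $\theta$ has marginals $\mu,\nu$, and is **dependent** if $\sigma:=\theta-\mu\times\nu\ne0$. The empirical measure of $n$ independent samples from $\theta$ is $\theta_n$, with marginals $\mu_n,\nu_n$. In the notation of Lyons (2013),

$$a_\mu(x):=\int d(x,x')\,d\mu(x'),\qquad D(\mu):=\int a_\mu\,d\mu,$$

$$d_\mu(x,x'):=d(x,x')-a_\mu(x)-a_\mu(x')+D(\mu).$$

Put

$$g_\theta(x,y):=\int d_\mu(x,x')\,d_\nu(y,y')\,d\theta(x',y'),$$

so that $\operatorname{dcov}(\theta)=\int g_\theta\,d\theta$. We say that $\theta$ is **detected** if $n|\operatorname{dcov}(\theta_n)|\to\infty$ in probability. We say that it is **missed** if $n\operatorname{dcov}(\theta_n)$ is tight, as it is under independence.

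Let $M_0(\mathscr X)$ be the space of finite signed measures of total mass $0$ (with finite first moment), and define on it

$$\langle\alpha,\alpha'\rangle:=-\iint d(x,x')\,d\alpha(x)\,d\alpha'(x').$$

The space $\mathscr X$ has **negative type** if this form is positive semidefinite, and **strong negative type** if it is positive definite. Call $\mathscr X$ **determining** if the only $\alpha\in M_0(\mathscr X)$ for which $a_\alpha$ is constant is $\alpha=0$. This asks only that the form be nondegenerate. Apart from the additive constant, it is the injectivity of $\mu\mapsto a_\mu$ considered by Lyons (2013). By the Cauchy–Schwarz inequality, a space of negative type is determining iff it has strong negative type.

THEOREM 1. (a) *If $g_\theta$ does not vanish identically on the support of $\theta$, then $\theta$ is detected. Indeed, $\mathbf P[\,n|\operatorname{dcov}(\theta_n)|\le t_n]\to0$ whenever $t_n=o(\sqrt n)$.*

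(b) *If $g_\theta$ vanishes on the support of $\theta$ and $\int a_\mu(x)a_\nu(y)\,d\theta(x,y)<\infty$, then $\theta$ is missed.*

THEOREM 2. *If $\mathscr X$ and $\mathscr Y$ are both determining, then every dependent $\theta$ of full support is detected. Otherwise, some dependent $\theta$ of full support is missed.*

THEOREM 3. (a) *A compact symmetric space of rank one, with its geodesic distance, is determining iff it is not a sphere. Equivalently, it is determining iff it does not have negative type.*

(b) *For every separable metric space $(\mathscr X,d)$ and every $\epsilon>0$, there is a determining metric $d'$ with $d\le d'\le(1+\epsilon)d$.*

THEOREM 4. *Suppose that $\mathscr X$ does not have strong negative type, and that $\mathscr Y$ either does not have strong negative type or contains an arc. Then some dependent $\theta$ is missed. Consequently, if $\mathscr X=\mathscr Y$ or both spaces contain an arc, then every dependent $\theta$ is detected iff both spaces have strong negative type.*

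Theorem 3(a) covers the rotation group $SO(3)=\mathbb{RP}^3$ and the spaces $\mathbb{CP}^{k-2}$ of planar shapes with $k\ge4$ landmarks. On these spaces, geodesic distance covariance detects every dependent law with a positive density. Part (b) has no analogue for negative type, whose failure persists under small changes of the metric. In (vi), we remove the support hypothesis of Theorem 2 by adding noise to the data.

**(ii)** We collect some elementary facts. The triangle inequality gives

$$|\langle\delta_x-\delta_u,\ \delta_{x'}-\delta_{u'}\rangle|\le2\min\{d(x,u),d(x',u')\},\tag{1}$$

as in item (iv) of Lyons (2018), and

$$\langle\delta_x-\delta_u,\ \delta_{x'}-\delta_u\rangle=d(x,u)+d(x',u)-d(x,x')\ge0.\tag{2}$$

Since $d_\mu(x,x')=-\langle\delta_x-\mu,\delta_{x'}-\mu\rangle$, integrating (1) yields

$$|d_\mu(x,x')|\le2\min\{a_\mu(x),a_\mu(x')\}\le2\sqrt{a_\mu(x)a_\mu(x')}.\tag{3}$$

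Let $p_x:=d(x,\cdot)-a_\mu$ and $q_y:=d(y,\cdot)-a_\nu$. These functions are bounded and Lipschitz, and $d_\mu(x,\cdot)=p_x-\int p_x\,d\mu$. Hence

$$g_\theta(x,y)=\int p_x(x')\,q_y(y')\,d\sigma(x',y').\tag{4}$$

Write $W$ for the $1$-Wasserstein distance. Replacing $(x,\mu)$ by $(\tilde x,\tilde\mu)$ changes $p_x$ by at most $d(x,\tilde x)+W(\mu,\tilde\mu)$ in the supremum norm. Therefore $g_\theta(z)$ is jointly continuous in $z$ and $\theta$, with respect to $W$.

If $\sigma=\alpha\times\beta$ with $\alpha\in M_0(\mathscr X)$ and $\beta\in M_0(\mathscr Y)$, then (4) becomes

$$g_\theta(x,y)=\Big(a_\alpha(x)-\int a_\alpha\,d\mu\Big)\Big(a_\beta(y)-\int a_\beta\,d\nu\Big).\tag{5}$$

Now let $\theta$ have finite support. Extend the form bilinearly by $\langle\alpha\times\beta,\alpha'\times\beta'\rangle:=\langle\alpha,\alpha'\rangle\langle\beta,\beta'\rangle$. For $z=(x,y)$, put $\zeta_z:=(\delta_x-\mu)\times(\delta_y-\nu)$. Then $\sigma=\int\zeta_z\,d\theta(z)$, so

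$$g_\theta(z)=\langle\zeta_z,\sigma\rangle,\qquad\operatorname{dcov}(\theta)=\langle\sigma,\sigma\rangle.$$

When $\theta$ moves in the direction $\delta_z-\delta_{z'}$, the derivative of $\sigma$ is $\zeta_z-\zeta_{z'}$. Thus

$$\frac{d}{dt}\Big|_{t=0}\operatorname{dcov}\big(\theta+t(\delta_z-\delta_{z'})\big)=2\big(g_\theta(z)-g_\theta(z')\big).\tag{6}$$

**(iii)** We prove Theorem 1(a). With only first moments, we cannot appeal to a central limit theorem. We use instead the argument of Erdős (1945) for the Littlewood–Offord problem.

If $g_\theta$ is a nonzero constant on the support, then $\operatorname{dcov}(\theta)\ne0$, and Janson's strong law gives the result. Otherwise, take $z^0,z^1$ in the support with $g_\theta(z^1)>g_\theta(z^0)$. By continuity, there are $c,r>0$ and open balls $U_0\ni z^0$, $U_1\ni z^1$ such that

$$g_{\theta'}(u^1)-g_{\theta'}(u^0)\ge c\quad\text{if }u^0\in U_0,\ u^1\in U_1,\ W(\theta',\theta)<2r.\tag{7}$$

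Choose $0<\epsilon<\min_j\theta(U_j)$ with $2\epsilon\operatorname{diam}(U_0\cup U_1)\le r$. There is a probability measure $\theta^*$ such that

$$\theta=\tfrac\epsilon2\,\theta(\,\cdot\mid U_0)+\tfrac\epsilon2\,\theta(\,\cdot\mid U_1)+(1-\epsilon)\theta^*.$$

We may therefore generate the sample by the following independent choices. Put each $i\le n$ into a set $I$ with probability $\epsilon$. For $i\notin I$, draw the $i$th observation from $\theta^*$. For $i\in I$, draw $u_i^j$ from $\theta(\,\cdot\mid U_j)$ for $j=0,1$, draw a fair bit $\omega_i$, and observe $u_i^{\omega_i}$.

Condition on everything except the bits. The empirical measure $\theta_n^\omega$ is an affine function of $\omega\in\{0,1\}^I$, and we extend it to $[0,1]^I$. Let $E_n$ be the event that $\epsilon n/2\le|I|\le2\epsilon n$ and that $W(\theta_n^\omega,\theta)<r$ for some $\omega\in\{0,1\}^I$. This event does not depend on the bits. Since $W(\theta_n,\theta)\to0$ a.s., we have $\mathbf P(E_n)\to1$.

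On $E_n$, our choice of $\epsilon$ gives $W(\theta_n^\omega,\theta)<2r$ for all $\omega\in[0,1]^I$. By (6) and (7), every partial derivative of $F(\omega):=n\operatorname{dcov}(\theta_n^\omega)$ is then at least $2c$. Hence the set $S:=\{\omega\in\{0,1\}^I\,;\ |F(\omega)|\le t_n\}$ meets each maximal chain in at most $1+t_n/c$ points. Write $m:=|I|$. Averaging over maximal chains gives

$$|S|\le(1+t_n/c)\binom m{\lfloor m/2\rfloor}\le(1+t_n/c)\frac{2^m}{\sqrt m}.$$

It follows that

$$\mathbf P\big[\,n|\operatorname{dcov}(\theta_n)|\le t_n\big]\le\mathbf P(E_n^c)+\frac{1+t_n/c}{\sqrt{\epsilon n/2}}\to0.\qquad\square$$

**(iv)** Theorem 1(b) is immediate from the next lemma, which is the decomposition of Hoeffding (1948) with a bound on the remainder. Let $Z_i=(X_i,Y_i)$ be the observations.

LEMMA 5. *If $M:=\int a_\mu(x)a_\nu(y)\,d\theta<\infty$, then*

$$n\operatorname{dcov}(\theta_n)=n\operatorname{dcov}(\theta)+2\sum_{i\le n}\big(g_\theta(Z_i)-\operatorname{dcov}(\theta)\big)+R_n,$$

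*where $\mathbf E|R_n|\le C\big(M+D(\mu)D(\nu)\big)$ for an absolute constant $C$.*

PROOF. Put $A_{ij}:=d_\mu(X_i,X_j)$, with row averages $\bar A_i$ and overall average $\bar A$. Define $B_{ij},\bar B_i,\bar B$ likewise from $d_\nu$. The matrices $A$ and $(d(X_i,X_j))$ have the same double centering, so

$$n\operatorname{dcov}(\theta_n)=\frac1n\sum_{i,j}A_{ij}B_{ij}-2\sum_i\bar A_i\bar B_i+n\bar A\bar B.$$

Write $\Delta:=D(\mu)D(\nu)$. We treat the three terms using (3).

For the first, set $k_{ij}:=A_{ij}B_{ij}-g_\theta(Z_i)-g_\theta(Z_j)+\operatorname{dcov}(\theta)$. Its contribution to $R_n$ is $n^{-1}\sum_{i,j}k_{ij}$. The variables $k_{ij}$ with $i<j$ are orthogonal, and $\mathbf Ek_{12}^2\le\mathbf E(A_{12}B_{12})^2\le16M^2$. Also, $\mathbf E|k_{11}|\le16M$. This contribution therefore has $L^1$-norm $O(M)$.

For the second, write $n\bar A_1=A_{11}+A'$ and $n\bar B_1=B_{11}+B'$. The summands of $A'$ are orthogonal, so $\mathbf EA'^2\le4nD(\mu)^2$, and hence $\mathbf E|A'B'|\le4n\Delta$. Since $|B'|\le2\sum_{j\ne1}a_\nu(Y_j)$, independence gives $\mathbf E|A_{11}B'|\le4n\Delta$. The same bound holds for $\mathbf E|A'B_{11}|$, and $\mathbf E|A_{11}B_{11}|\le4M$. Thus $n\mathbf E|\bar A_1\bar B_1|\le4M+12\Delta$.

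For the third, split $n\bar A=P+Q$ and $n\bar B=P'+Q'$ into diagonal and off-diagonal parts. Let $\bar a,\bar b$ be the sample means of $a_\mu(X_i)$ and $a_\nu(Y_i)$. Then $|P|\le2\bar a$, $|Q|\le2n\bar a$ and $\mathbf EQ^2\le8D(\mu)^2$, and similarly for $P',Q'$. Hence $n|\bar A\bar B|\le12\bar a\bar b+|QQ'|/n$, which has mean $O(M+\Delta)$. $\square$

For bounded spaces, the lemma also handles alternatives that vary with $n$.

COROLLARY 6. *Let $\mathscr X,\mathscr Y$ be bounded, and let the sample of size $n$ be drawn from $\theta^{(n)}$. Then $n|\operatorname{dcov}(\theta_n)|\to\infty$ in probability iff*

$$n^2\operatorname{dcov}(\theta^{(n)})^2+n\int g_{\theta^{(n)}}^2\,d\theta^{(n)}\to\infty.\tag{8}$$

PROOF. The remainders $R_n$ are tight. If the left side of (8) is bounded along a subsequence, then the statistic is tight along it by Chebyshev's inequality.

Conversely, assume (8), and let $v_n$ be the variance of the sum in Lemma 5. It suffices to treat subsequences on which $v_n$ is bounded or tends to $\infty$. In the first case, (8) forces $n|\operatorname{dcov}(\theta^{(n)})|\to\infty$, while the other terms are tight. In the second, the summands are uniformly bounded, so the sum divided by $\sqrt{v_n}$ is asymptotically standard normal. Its probability of lying in an interval of fixed length then tends to $0$, uniformly in the location of the interval. $\square$

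**(v)** The two-sided permutation test compares $|\operatorname{dcov}(\theta_n)|$ with its values when the $Y_i$ are permuted. It has the prescribed level for every $n$. We check that it is consistent against every detected $\theta$.

Let $A,B$ now denote the doubly centered sample distance matrices. Let $\pi$ be a uniform random permutation, with $n\ge4$. The permuted statistic is $n^{-1}\sum_{i,j}A_{ij}B_{\pi(i)\pi(j)}$. By (3), applied to $\mu_n$ and $\nu_n$, its diagonal part has mean absolute value at most $4D(\mu_n)D(\nu_n)$. As in Mantel (1967), its off-diagonal part has second moment

$$\frac1{n^2}\left[\frac{2S_1(A)S_1(B)}{(n)_2}+\frac{4S_2(A)S_2(B)}{(n)_3}+\frac{S_3(A)S_3(B)}{(n)_4}\right].$$

Here $(n)_k$ is the falling factorial, and $S_1,S_2,S_3$ are the sums of $A_{ij}^2$, $A_{ij}A_{ik}$ and $A_{ij}A_{kl}$ over distinct indices. The rows of $A$ sum to $0$, so

$$S_2=\sum_iA_{ii}^2-S_1,\qquad S_3=(\operatorname{tr}A)^2-2S_1-4S_2.$$

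By (3), all three sums are $O(n^2D(\mu_n)^2)$. Markov's inequality now bounds the permutation $p$-value by

$$\frac{C\,D(\mu_n)D(\nu_n)}{n|\operatorname{dcov}(\theta_n)|},$$

with $C$ absolute. The numerator is tight, so the $p$-value tends to $0$ in probability when $\theta$ is detected.

**(vi)** We prove Theorem 2. Suppose that both spaces are determining and that $g_\theta$ vanishes on all of $\mathscr X\times\mathscr Y$. We show that $\sigma=0$, treating one variable at a time as in Lemma 3.8 of Lyons (2018). Taking differences in (4) gives

$$\int\big(d(x_1,x)-d(x_2,x)\big)\,h(y)\,d\sigma(x,y)=0$$

for all $x_1,x_2$ and all functions $h=d(y_1,\cdot)-d(y_2,\cdot)$. Put $\alpha_h(E):=\int\mathbf 1_E(x)h(y)\,d\sigma(x,y)$. Since $h$ is bounded and $\sigma$ has zero marginals, $\alpha_h\in M_0(\mathscr X)$. The display says that $a_{\alpha_h}$ is constant, so $\alpha_h=0$.

Now fix a Borel set $E\subseteq\mathscr X$. The measure $\beta_E:=\sigma(E\times\cdot)\in M_0(\mathscr Y)$ annihilates every such $h$. Thus $a_{\beta_E}$ is constant, and $\beta_E=0$. Hence $\sigma=0$. Together with Theorem 1(a), this proves the first assertion.

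For the second, suppose that $0\ne\alpha\in M_0(\mathscr X)$ has constant $a_\alpha$. Let $\beta:=\delta_y-\delta_{y'}$ with $y\ne y'$. For some $\epsilon>0$, there are probability measures $\mu\ge\epsilon|\alpha|$ and $\nu\ge\epsilon|\beta|$ of full support. Then

$$\theta:=\mu\times\nu+\tfrac{\epsilon^2}2\,\alpha\times\beta$$

is dependent and lies between $\frac12\mu\times\nu$ and $\frac32\mu\times\nu$. It has full support and satisfies the moment condition of Theorem 1(b). By (5), $g_\theta=0$, so $\theta$ is missed. $\square$

Both tails of the statistic must be used. If $\mathscr X$ does not have negative type, the same construction with $\langle\alpha,\alpha\rangle<0$ gives $\operatorname{dcov}(\theta)<0$.

We record two consequences when both spaces are determining.

*Noise removes the support hypothesis.* Fix $\epsilon\in(0,1)$ and laws $\mu_0,\nu_0$ of full support. Independently replace each $X_i$ and each $Y_i$, with probability $\epsilon$, by a fresh sample from $\mu_0$ or $\nu_0$, respectively. The new joint law dominates $\epsilon^2\mu_0\times\nu_0$, and $\sigma$ becomes $(1-\epsilon)^2\sigma$. Thus independence is preserved, and every dependent law is turned into one that is detected.

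*Detection occurs at the parametric rate.* Suppose that the spaces are bounded and that $\theta$ is dependent with marginals of full support. Let $\theta^{(n)}:=\mu\times\nu+\epsilon_n\sigma$, where $0<\epsilon_n\le1/2$. Then

$$\int g_{\theta^{(n)}}^2\,d\theta^{(n)}\ge\frac{\epsilon_n^2}2\int g_\theta^2\,d(\mu\times\nu),$$

and the last integral is positive by the proof above. By Corollary 6, the statistic diverges whenever $\sqrt n\,\epsilon_n\to\infty$, even if $\operatorname{dcov}(\theta^{(n)})=0$ for all $n$.

**(vii)** We prove Theorem 3(a). Spheres have negative type (see Gangolli, 1967). They are not determining, since $a_\alpha=0$ for $\alpha=\delta_x+\delta_{-x}-\delta_y-\delta_{-y}$.

The remaining spaces are $\mathbb{RP}^k$, $\mathbb{CP}^k$, $\mathbb{HP}^k$ for $k\ge2$, and $\mathbb{OP}^2$. Scale the diameter to be $\pi$. Let $r$ be half the real dimension, and let $s=\frac12,1,2,4$ in the four cases. Then $r>s$.

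We use the following standard facts; see Gangolli (1967) and Bilyk, Matzke and Nathe (2024, Section 2). The eigenspaces $H_0,H_1,\dots$ of the Laplacian span a dense subspace of $C(\mathscr X)$, and $H_0$ consists of the constants. The integral operator with kernel $d$ acts on $H_l$ as a scalar $\lambda_l$, which is a positive multiple of

$$\int_{-1}^1\arccos(t)\,P_l^{(r-1,s-1)}(t)\,(1-t)^{r-1}(1+t)^{s-1}\,dt,$$

where $P_l^{(r-1,s-1)}$ is the Jacobi polynomial.

LEMMA 7. *For these projective spaces, $(-1)^l\lambda_l>0$ for every $l\ge1$.*

PROOF. Put $w(t):=(1-t)^r(1+t)^s$ and $N:=r+s$. Let $p_m$ be the orthonormal polynomials for $w$, with positive leading coefficients. They satisfy

$$tp_m=u_{m+1}p_{m+1}+v_mp_m+u_mp_{m-1},\qquad v_m=\frac{s^2-r^2}{(2m+N)(2m+N+2)},$$

where $u_0=0$ and $u_m>0$ for $m\ge1$ (Szegő, 1975, Chapter IV). Rodrigues' formula gives

$$(1-t)^{r-1}(1+t)^{s-1}P_l^{(r-1,s-1)}=-\frac1{2l}\big(wP_{l-1}^{(r,s)}\big)'.$$

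Integration by parts then shows that $\lambda_{m+1}$ is a negative multiple of

$$I_m:=\int_{-1}^1\frac{p_m(t)w(t)}{\sqrt{1-t^2}}\,dt.$$

Consider the operator

$$Lp:=(1-t^2)p'+\tfrac12\big(s-r-(N+2)t\big)p.$$

It is skew-symmetric on polynomials in $L^2(w)$, and it raises degrees by one. Comparing leading coefficients therefore gives

$$Lp_m=-\big(m+1+\tfrac N2\big)u_{m+1}p_{m+1}+\big(m+\tfrac N2\big)u_mp_{m-1}.$$

On the other hand,

$$\big(\sqrt{1-t^2}\,wp_m\big)'=\frac w{\sqrt{1-t^2}}\Big(Lp_m+\tfrac12(s-r-Nt)p_m\Big).$$

The left side integrates to $0$. Substituting the formulas for $Lp_m$ and $tp_m$, we obtain

$$(m+1+N)u_{m+1}I_{m+1}=-\kappa_mI_m+m\,u_mI_{m-1},$$

where

$$\kappa_m:=\frac{r-s}2\left(1-\frac{N^2}{(2m+N)(2m+N+2)}\right)>0.$$

Since $I_0>0$, induction gives $(-1)^mI_m>0$ for all $m$. $\square$

Suppose that $\alpha\in M_0(\mathscr X)$ has constant $a_\alpha$. For $f\in H_l$ with $l\ge1$, we have

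$$\lambda_l\int f\,d\alpha=\int f\,a_\alpha\,d\mathrm{vol}=0.$$

By the lemma, $\alpha$ annihilates every $H_l$, so $\alpha=0$. Finally, $\lambda_2>0$ recovers the fact, due to Gangolli (1967), that these spaces do not have negative type. $\square$

**(viii)** We prove Theorem 3(b). Take a countable base of open sets that contains $\mathscr X$ and is closed under finite intersections. Enumerate as $f_1,f_2,\dots$ the functions $\min\{1/m,\,d(\cdot,\mathscr X\setminus U)\}$, with $U$ in the base and $m\ge1$. They are $1$-Lipschitz, and a finite signed measure that annihilates all of them is $0$. Put

$$\rho(x,x'):=\sum_j2^{-j}|f_j(x)-f_j(x')|\le d(x,x').$$

The form on $M_0(\mathscr X)$ associated with $\rho$ is

$$\langle\alpha,\alpha'\rangle_\rho=2\sum_j2^{-j}\int_0^1\alpha\{f_j>u\}\,\alpha'\{f_j>u\}\,du.$$

Thus $\langle\cdot,\cdot\rangle_\rho$ makes $M_0(\mathscr X)$ a subspace of a separable Hilbert space.

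For each $t>0$ such that $d+t\rho$ is not determining, choose $\alpha_t\ne0$ with

$$\langle\alpha_t,\cdot\rangle+t\langle\alpha_t,\cdot\rangle_\rho=0.$$

For two such values $t\ne t'$, symmetry of the forms gives $(t-t')\langle\alpha_t,\alpha_{t'}\rangle_\rho=0$. The $\alpha_t$ are therefore orthogonal, so there are only countably many of them. Take $d':=d+t\rho$ for any other $t\in(0,\epsilon)$. $\square$

Here are two further determining spaces without negative type.

The first is the Paley graph $G_q$ used in Lyons (2018), for a prime $q\equiv1\pmod4$ with $q\ge13$. On vectors orthogonal to the constants, its distance matrix has eigenvalues $(-3\pm\sqrt q)/2$ (Azarija, 2014). These are nonzero and of opposite signs.

The second is $C[0,1]$ with the supremum norm, which contains every separable metric space isometrically. Uniqueness theorems of this kind are due to Linde (1986) and Gorin and Koldobskiĭ (1987); we include a short proof. Suppose that $a_\alpha$ is constant, and fix distinct $t_1,\dots,t_k$ and real $c_0,\dots,c_k$. Let $f_N$ vanish except for disjoint spikes whose widths tend to $0$: one of depth $N-c_j$ at each $t_j$, and one of height $N-c_0$ at a point tending to $t_1$. Then

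$$\|x-f_N\|-N\to\max\big\{-x(t_1)-c_0,\ x(t_1)-c_1,\dots,x(t_k)-c_k\big\}.$$

By dominated convergence, the $\alpha$-integral of this maximum does not depend on the $c_j$. Differentiating from the right in $c_0$ gives

$$\alpha\{x\,;\ x(t_j)+x(t_1)<c_j-c_0\text{ for }1\le j\le k\}=0.$$

Hence all finite-dimensional marginals of $\alpha$ vanish, and $\alpha=0$.

**(ix)** We turn to Theorem 4. Its last sentence follows from the first part and the results quoted at the outset. If either space has negative type but not strong negative type, then it is not determining, and Theorem 2 supplies a missed law. We may thus assume that $\mathscr X$ does not have negative type. Here we treat the case where $\mathscr Y$ does not have negative type either.

LEMMA 8. *If $\mathscr X$ does not have negative type, then there are probability measures $\alpha^+,\alpha^-$ with disjoint finite supports such that, for $\alpha:=\alpha^+-\alpha^-$, the function $a_\alpha$ equals the constant $\int a_\alpha\,d\alpha^+$ on the support of $\alpha^-$.*

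PROOF. Let $F$ be a minimal finite set that supports some $0\ne\chi\in M_0(\mathscr X)$ with $\langle\chi,\chi\rangle\le0$. Then $|F|\ge3$, so $\chi$ has the same sign at two points $x_1,x_2\in F$. Scale $\chi$ so that these two masses are positive and sum to $1$. Let $F':=F\setminus\{x_1,x_2\}$.

For $t\in[0,1]$, put

$$\alpha_t:=(1-t)\delta_{x_1}+t\delta_{x_2}-\gamma_t,$$

where $\gamma_t$ is the signed measure of mass $1$ on $F'$ that minimizes $\langle\alpha_t,\alpha_t\rangle$. The form is positive definite on $M_0(F')$, so $\gamma_t$ exists, is unique and depends continuously on $t$. The first-order condition says that $a_{\alpha_t}$ is constant on $F'$.

Minimality of $F$ gives $\langle\alpha_0,\alpha_0\rangle>0$. At $t=\chi(\{x_2\})$, we have $\langle\alpha_t,\alpha_t\rangle\le\langle\chi,\chi\rangle\le0$. Choose $t$ with $\langle\alpha_t,\alpha_t\rangle=0$, and rescale $\alpha_t$ to obtain $\alpha$. The negative part of $\alpha$ is carried by $F'$, and $\int a_\alpha\,d\alpha=0$. This is the assertion. $\square$

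Choose $\alpha^\pm$ on $\mathscr X$ and $\beta^\pm$ on $\mathscr Y$ by the lemma, and let

$$\theta:=\tfrac12\big(\alpha^+\times\beta^-+\alpha^-\times\beta^+\big).$$

Then $\sigma=-\frac14\alpha\times\beta\ne0$. By (5), $g_\theta(x,y)=0$ whenever $x$ is in the support of $\alpha^-$ or $y$ is in the support of $\beta^-$. This covers the support of $\theta$, so $\theta$ is missed by Theorem 1(b).

**(x)** It remains to treat the case where $\mathscr X$ does not have negative type and there is a continuous injection $\gamma:[0,1]\to\mathscr Y$. We move finitely many points along this arc until $0$ is the minimum of $\operatorname{dcov}$ over a simplex of laws and is attained at a dependent law.

Take probability measures $\chi^\pm$ with disjoint finite supports such that $\chi:=\chi^+-\chi^-$ has $\langle\chi,\chi\rangle<0$. List their atoms as $x_1,\dots,x_k$, with those of $\chi^+$ first. For $0\le s_1<\dots<s_k\le1$ and a probability vector $w$, put

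$$y_i:=\gamma(s_i),\qquad\theta_{s,w}:=\sum_iw_i\delta_{(x_i,y_i)},\qquad f(s,w):=\operatorname{dcov}(\theta_{s,w}).$$

The law $\theta_{s,w}$ is dependent iff $m(w):=1-\max_iw_i>0$. We need three facts.

*First, $f(s^0,w^0)<0$ for some $s^0$ and $w^0$.* Take $w_i^0:=|\chi(\{x_i\})|/2$. Let $s_i$ tend to $0$ for the atoms of $\chi^+$ and to $1$ for the others. Then $f(s,w^0)$ tends to $\langle\chi,\chi\rangle\,d(\gamma(0),\gamma(1))/8<0$.

*Second, there is $s^1$ such that $f(s^1,w)>0$ whenever $m(w)>0$.* Let $K$ be large. Choose $s_k,s_{k-1},\dots,s_1$ in turn, approaching $0$ so quickly that the lengths $\ell_j:=d(y_j,y_{j-1})$ satisfy $\ell_{j+1}\ge K^4\ell_j$.

Put $T_j:=\sum_{i\ge j}w_i$. Let $\pi_j^+$ and $\pi_j^-$ be the first marginal conditioned on $\{x_i\,;\ i\ge j\}$ and on its complement. Summation by parts gives

$$\sigma=\sum_{j=2}^kT_j(1-T_j)\,(\pi_j^+-\pi_j^-)\times(\delta_{y_j}-\delta_{y_{j-1}}),$$

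where terms with $T_j\in\{0,1\}$ are omitted. Set $\tau_j:=T_j(1-T_j)\sqrt{\ell_j}$ and $\tau:=\max_j\tau_j>0$.

Expand $f=\langle\sigma,\sigma\rangle$. Implied constants below depend only on $x_1,\dots,x_k$. By (1), each off-diagonal term is $O(\tau^2/K^2)$. So is each diagonal term with $\tau_j<\tau/K$.

If $\tau_j\ge\tau/K$, then $T_{j+1}\le T_j/K$. This is trivial for $j=k$, and otherwise follows from

$$\tau\ge\tau_{j+1}\ge K^2\tau_j\,T_{j+1}/T_j.$$

For such $j$, the measure $\pi_j^+$ gives mass at least $1-1/K$ to $x_j$. Let $b$ be the least distance between two of the $x_i$. By (2),

$$\langle\delta_{x_j}-\pi_j^-,\ \delta_{x_j}-\pi_j^-\rangle\ge2b\sum_i\pi_j^-(\{x_i\})^2\ge2b/k.$$

The $j$th diagonal term is therefore at least $2\tau_j^2\big(2b/k-O(1/K)\big)$. Since $\tau_j=\tau$ for some $j$, we get $f>0$ once $K$ is large enough, uniformly in $w$.

*Third, there is $\eta>0$ such that $f(s,w)>0$ whenever $s$ lies on the segment from $s^0$ to $s^1$ and $0<m(w)\le\eta$.* Let $w_j$ be the largest weight, and put $\xi_i:=\delta_{x_i}-\delta_{x_j}$ and $\xi_i':=\delta_{y_i}-\delta_{y_j}$. Then

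$$\sigma=\sum_{i\ne j}w_i\,\xi_i\times\xi_i'-\Big(\sum_{i\ne j}w_i\xi_i\Big)\times\Big(\sum_{i\ne j}w_i\xi_i'\Big),$$

so

$$f(s,w)=\sum_{i,l\ne j}w_iw_l\langle\xi_i,\xi_l\rangle\langle\xi_i',\xi_l'\rangle+O\big(m(w)^3\big).$$

Every summand is nonnegative by (2). The $y_i$ stay uniformly separated along the segment, so the diagonal summands total at least a positive constant times $m(w)^2$. This proves the third fact.

Decrease $\eta$ so that $\eta\le m(w^0)$. The continuous function

$$s\mapsto\min\{f(s,w)\,;\ m(w)\ge\eta\}$$

is negative at $s^0$ and positive at $s^1$. It therefore vanishes at some $s$ on the segment. By the third fact, $f(s,\cdot)\ge0$ on the whole simplex, with equality at some $w$ for which $\theta:=\theta_{s,w}$ is dependent. Since $w$ is a minimizer, (6) shows that $g_\theta$ is constant on the support of $\theta$. The constant is $\operatorname{dcov}(\theta)=0$. By Theorem 1(b), $\theta$ is missed. This completes the proof of Theorem 4. $\square$

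Some hypothesis on $\mathscr Y$ is needed in Theorem 4. Let $\mathscr X$ consist of two groups, of sizes $2$ and $3$, with distance $1$ between groups and $t:=19/10$ within groups. It does not have negative type: the difference $\chi$ of the uniform laws on the groups has $\langle\chi,\chi\rangle=2-7t/6<0$.

Let $\mathscr Y=\{y,y'\}$. A dependent $\theta$ has $\sigma=\alpha\times(\delta_y-\delta_{y'})$ with $\alpha\ne0$, and the second factor in (5) never vanishes. If $\theta$ were not detected, $a_\alpha$ would thus be constant on the support of $\alpha$. This forces $\alpha$ to be a multiple of the difference of uniform laws on $i\le2$ points of the first group and $j\le3$ points of the second, with $t(2-1/i-1/j)=2$. There are no such $i,j$. Hence every dependent law on this product is detected.

We have not classified the remaining pairs, in which exactly one space has strong negative type and that space contains no arc.

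**References.**

Azarija, J. (2014). A short note on a short remark of Graham and Lovász. *Discrete Math.* **315–316** 65–68. arXiv:1303.4517.

Bilyk, D., Matzke, R. W. and Nathe, J. (2024). Geodesic distance Riesz energy on projective spaces. arXiv:2409.16508.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51** 898–902.

Gangolli, R. (1967). Positive definite kernels on homogeneous spaces and certain stochastic processes related to Lévy's Brownian motion of several parameters. *Ann. Inst. H. Poincaré Sect. B* **3** 121–226.

Gorin, E. A. and Koldobskiĭ, A. L. (1987). On potentials of measures in Banach spaces. *Siberian Math. J.* **28**.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

Jakobsen, M. E. (2017). Distance covariance in metric spaces: non-parametric independence testing in metric spaces. Master's thesis, University of Copenhagen. arXiv:1706.03490.

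Janson, S. (2021). On distance covariance in metric and Hilbert spaces. *ALEA Lat. Am. J. Probab. Math. Stat.* **18**. arXiv:1910.13358.

Linde, W. (1986). Uniqueness theorems for measures in $L_r$ and $C_0(\Omega)$. *Math. Ann.* **274** 617–626.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41** 3284–3305.

Lyons, R. (2018). Errata to "Distance covariance in metric spaces". *Ann. Probab.* **46** 2400–2405.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Res.* **27** 209–220.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

Tan, W., Li, B. and Xue, L. (2026). Distance profile embedding for independence and conditional independence testing of random objects. arXiv:2607.28981.

Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2021). Nonparametric statistical inference via metric distribution function in metric spaces. arXiv:2107.07317.
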